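# Counting Possibly Optimal Lotteries under Parametric Utilities in Sequential Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many lotteries must be kept in a decision tree with $n$ leaves so that, for every utility function in a convex set of dimension $d$, one of them is optimal. Spline utilities with $d+1$ weights are the main example. We first prove that the worst case is $(n/d)^{\Theta(d)}$ for $n\ge 2d$, hence polynomial for every fixed $d$. The proof also answers a question of Eppstein on Minkowski sums and convex hulls. Then, we show that the natural estimate $O(n^d)$ fails for every $d\ge2$: with only two parameters, $\Omega(n^{2.019})$ lotteries may be needed. Finally, we compute an exact description of all possibly optimal lotteries in polynomial time for fixed $d$.

## 1 Introduction

When the preferences of a Decision Maker (DM) are only partly known, a common approach in AI is to compute the solutions that are optimal for at least one admissible utility function, see e.g., [Roijers *et al.*, 2013]. On combinatorial domains, the cost of this approach depends on how many such solutions there are.

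Benabbou and Perny [2017] compute possibly optimal lotteries in decision trees by backward induction. They observe that every policy may be possibly optimal, which leads them to interleave elicitation with search. For their implementation, they represent utilities as convex combinations of $m$ I-splines, with $m$ independent of the tree. This suggests a question that they do not consider: *does the exponential explosion survive when the utility has a fixed number of parameters?* A chance node can multiply the numbers of lotteries kept at its children, so a direct induction gives only an exponential bound.

Some cases follow from work on parametric optimization. Let $n$ be the number of leaves and $d$ the number of free parameters. For $d=1$, at most $n$ lotteries are needed, see [Eppstein, 2018; Hrubeš and Yehudayoff, 2023]. For one chance node followed by one decision, the worst case is $\Theta(n^d)$ for fixed $d$ [Weibel, 2012; Montúfar *et al.*, 2022]. For arbitrary trees, the best upper bound we know of is $n^{O(d\log n)}$. It comes from parametric shortest paths, where it is tight, and is due to Chillara, Gajjar and Raja (see [Michini and Wang, 2026, Section 2]). The polynomial bounds of Michini and Wang require few edge directions or small integer data, and decision trees need have neither. In geometric terms, Eppstein [2018, Section 2] leaves open whether polytopes built by mixing Minkowski sums and convex hulls of unions have polynomial complexity, with an exponent linear in the dimension.

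Let $T$ be a decision tree whose chance edges have positive probabilities. A policy chooses an action at each decision node that it reaches, and $\mathcal L_T$ is the set of lotteries induced by policies. The DM maximizes the expected utility $f(\ell,u)$. Her utility $u$ belongs to a convex set $U$ of affine dimension $d\ge1$, normalized by $u(x^\bot)=0$ and $u(x^\top)=1$ at the worst and best outcomes. With $m$ I-splines and no preference statement, $d=m-1$. We write $PO_U(\mathcal L_T)$ for the set of lotteries that are optimal for some $u\in U$.

We allow a leaf to carry a lottery, which only strengthens the upper bounds. Our lower bounds use lotteries on $d+2$ fixed outcomes, so expanding them into chance nodes multiplies $n$ by at most $d+2$.

We first prove that $(4n/d)^{3.33d}$ lotteries suffice whenever $d\le n$, and we answer Eppstein's question (Section 2). We then construct, for every fixed $d$ and every $U$ of dimension $d$, trees that require $\Omega(n^{d+0.019\lfloor d/2\rfloor})$ lotteries (Section 3). Finally, we derive a polynomial-time algorithm (Section 4).

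## 2 Bounding the Number of Lotteries

Ties alone can make $PO_U(\mathcal L_T)$ large.

**Example 1.** *Let $\ell\ne\ell'$ be indifferent for some $u\in U$. Take a chance node with probabilities proportional to $1,2,\dots,2^{k-1}$, each branch leading to a choice between $\ell$ and $\ell'$. All $2^k$ lotteries are distinct and optimal for $u$. Yet $\ell$ or $\ell'$ is optimal for every utility.*

We therefore count the lotteries that are needed, and return to ties in Section 4.

**Definition 1.** *A set $L\subseteq\mathcal L_T$ is a* cover *if it contains an optimal lottery for every $u\in U$. The minimum size of a cover is denoted $\kappa_U(T)$.*

Covers are the convex coverage sets of [Roijers *et al.*, 2013]. Note that $\kappa_U(T)\le|PO_U(\mathcal L_T)|$. We identify the affine hull of $U$ with $\mathbb R^d$, so that each $f(\ell,\cdot)$ is an affine function on $\mathbb R^d$.

**Definition 2.** *A* formula *$F$ is a rooted binary tree whose internal nodes are labelled $\max$ or $+$ and whose leaves are labelled by affine functions on $\mathbb R^d$. A* policy *$\pi$ starts at the root and follows one child of each $\max$ node and both children of each $+$ node. Its value $a_\pi$ is the sum of the labels it reaches, and $F(z)=\max_\pi a_\pi(z)$.*

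A *piece* of $F$ is an affine function $g$ that equals $F$ on a nonempty open set. Its *cell* is the interior of $\{F=g\}$. The cells are disjoint and convex, and their union is dense. A *class* of $F$ is a maximal set of points having the same set of optimal policies. The classes are convex and partition $\mathbb R^d$. Let $N_d(n)$ be the largest number of pieces of a formula with at most $n$ leaves.

A decision tree becomes a formula with the same leaves, policies and policy values as follows. Multiply the expected utility of each leaf by the product of the probabilities above it. Then write decision nodes as maxima and chance nodes as sums.

**Proposition 1.** *Every inclusion-minimal cover has size $\kappa_U(T)$. For every $U$ of dimension $d$, the maximum of $\kappa_U(T)$ over trees with at most $n$ leaves is $N_d(n)$, and it is attained with $d+2$ outcomes.*

*Proof.* Suppose that the cell of a piece $g$ meets $U$. Then it meets the interior of $U$, so it contains a point of $U$ where distinct functions $a_\pi$ take distinct values. Hence every cover contains a lottery with value function $g$. Conversely, these cells are dense in $U$, so one lottery for each of them forms a cover by continuity. This proves the first claim and $\kappa_U(T)\le N_d(n)$.

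Now take any formula. After an invertible affine change of variables, all its cells meet $U$. Turn $\max$ nodes into decision nodes and $+$ nodes into fair chance nodes. Multiplying each label by $2^h$, where $h$ is the number of $+$ nodes above it, preserves the policy values.

It remains to realize the labels by lotteries. The evaluations $e_x:u\mapsto u(x)$ separate the points of $\mathbb R^d$, so some $e_{x_1},\dots,e_{x_d}$ have independent linear parts. Together with $e_{x^\bot}=0$ and $e_{x^\top}=1$, they span a full-dimensional simplex in the space of affine functions. Each point of this simplex is $f(\ell,\cdot)$ for a lottery $\ell$ on these $d+2$ outcomes. Choose an interior point $g_0$ and replace each label $g$ by $g_0+\eta g$, with $\eta>0$ small enough to stay in the simplex. Policy values become $g_0+\eta a_\pi$, so the cells are unchanged. □

Two tools will be used to bound $N_d(n)$. The first reduces a long sum to sums of $d$ terms. Related inequalities for Minkowski sums appear in [Weibel, 2012]. We use the lexicographic argument from the proof of the fractional Helly theorem [Matoušek, 2002, Section 8.1].

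**Proposition 2.** *For formulas $F_1,\dots,F_r$ with $r\ge d$,*
$$\mathrm{pieces}(F_1+\dots+F_r)\le\sum_{|S|=d}\mathrm{pieces}\Big(\sum_{i\in S}F_i\Big).$$
*The same inequality holds for numbers of classes.*

*Proof.* The cells of a sum are the nonempty intersections $C_1\cap\dots\cap C_r$ of cells of its terms. Indeed, pieces satisfy $g_i\le F_i$, so $\sum F_i=\sum g_i$ holds exactly where all $F_i=g_i$. The same is true of classes, since the optimal policies of a sum form a Cartesian product. The argument below applies to both.

Pick a point in each nonempty intersection, and let $K(C)\subseteq C$ be the convex hull of the picked points lying in $C$. Fix a nonempty intersection $C_1\cap\dots\cap C_r$. Let $z$ be the lexicographically least point of the compact set $\bigcap_iK(C_i)$, and let $H$ be the convex set of points lexicographically smaller than $z$.

By Helly's theorem, some $d+1$ of the sets $H,K(C_1),\dots,K(C_r)$ have empty intersection, and $H$ must be among them. Thus $z$ is the least point of $\bigcap_{i\in S}K(C_i)$ for some $S$ of size $d$. The data $S$ and $(C_i)_{i\in S}$ determine $z$, and $z$ determines every $C_i$. □

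The second tool is the splitting step of Brent's depth reduction [Brent, 1974], stated for policies.

**Proposition 3.** *Let $F$ have $n\ge2$ leaves. There are integers $0\le n_0,n_1,n_2\le n/2$ with sum $n$, formulas $A,B$ with at most $\max(n_0,1)$ leaves each, and formulas $H_1,H_2$ with $n_1,n_2$ leaves, such that*
$$F=\max(B,\;A+H_1+H_2)\quad\text{or}\quad F=\max(B,\;A+H_1,\;A+H_2),$$
*where $B$ may be absent. The policies of the two sides are in value-preserving bijection.*

*Proof.* Let $v$ be a deepest node with more than $n/2$ leaves below it. Let $H_1,H_2$ be the subformulas at its children and $n_0$ the number of leaves outside it. Let $A$ be the sum of the subformulas hanging from the $+$ nodes strictly above $v$, or a zero leaf if there are none. A policy that reaches $v$ consists of a policy of $A$ and a policy of the subformula at $v$.

If no $\max$ node lies strictly above $v$, every policy reaches $v$. Otherwise, obtain $B$ from $F$ by replacing the lowest such node with its child that does not lead to $v$. The policies of $B$ are exactly the policies of $F$ that avoid $v$. □

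We call $A,B,H_1,H_2$ the *parts* of $F$, and the arguments of the outer maximum its *branches*. Applying Proposition 2 to a single formula produces sums of $d$ formulas. Bounding these by products would be too costly, so we carry out the induction on such sums directly.

**Proposition 4.** *For real $s\ge1$, a sum of at most $d$ formulas with at most $s$ leaves each has at most $s^{3.33d}$ pieces and at most $s^{5.65d}$ classes.*

*Proof.* By adding zero leaves, assume that there are exactly $d$ formulas $F_1,\dots,F_d$. Let $P(s)$ and $Q(s)$ be the largest possible numbers of pieces and classes. Both equal $1$ for $s<2$. For $s\ge2$, split each $F_i$ by Proposition 3, treating a single leaf as one branch with one part. Every part has at most $s/2$ leaves.

*On the number of pieces.* By distributivity, $\sum F_i$ is the maximum, over choices of one branch $\beta_i$ per formula, of $\sum\beta_i$. Every piece of a maximum is a piece of one of its arguments. Let $|\beta|$ be the number of parts in $\beta$. The sum $\sum\beta_i$ has $r=\sum|\beta_i|\ge d$ terms, hence at most $\binom rdP(s/2)\le2^rP(s/2)$ pieces by Proposition 2. The total is at most
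$$P(s/2)\prod_{i=1}^d\ \sum_{\beta\text{ branch of }F_i}2^{|\beta|}.$$
The inner sum is at most $2+8$ or $2+4+4$, according to the form of the split. Thus $P(s)\le10^dP(s/2)$.

*On the number of classes.* At any point, the optimal policies of $F_i$ are determined by its set of optimal branches and by the optimal policies of the parts occurring in those branches. We therefore repeat the count, choosing for each $F_i$ a nonempty set of branches. A set involving $j$ distinct parts contributes $2^j$. The inner sum becomes at most $2+8+16=26$ for the first form, and $2+4+4+8+8+8+16=50$ for the second. Thus $Q(s)\le50^dQ(s/2)$.

We conclude by iterating, since $\log_210<3.33$ and $\log_250<5.65$. □

This answers Eppstein's question. Suppose that a polytope in $\mathbb R^d$ is given by an expression with $n$ points as leaves, using Minkowski sums and convex hulls of unions. Its support function is a formula, and each nonempty face is determined by a class. Hence it has at most $n^{5.65d}$ nonempty faces.

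We can now prove the first main result.

**Proposition 5.** *For $1\le d\le n$,*
$$\lfloor n/d\rfloor^d\le N_d(n)\le(4n/d)^{3.33d}.$$
*In particular, $N_d(n)=(n/d)^{\Theta(d)}$ for $n\ge2d$, with absolute constants.*

*Proof.* For the lower bound, sum $d$ formulas in separate variables, each being the maximum of $\lfloor n/d\rfloor$ tangents to a parabola.

For the upper bound, put $\tau=n/d$. Let $\gamma(s)=1$ for $s\le\tau$ and $\gamma(s)=6s/\tau-2$ for $s>\tau$. We claim that a formula with $s$ leaves is a maximum of sums of formulas with at most $\tau$ leaves each, with total weight at most $2^{\gamma(s)}$. Here a sum of $r$ terms has weight $2^r$.

This is clear for $s\le\tau$. Otherwise, apply Proposition 3 and expand the parts by induction. Weights add under $\max$, multiply under $+$, and are at least $2$. For either form of the split, the binary logarithm of the weight is therefore at most
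$$1+\gamma(n_0)+\gamma(n_1)+\gamma(n_2).$$
This is $4$ if no $n_j$ exceeds $\tau$. It is at most $3s/\tau+1$ if exactly one does, and at most $6s/\tau-2$ if two or three do. In each case it is at most $\gamma(s)$, which proves the claim.

By Propositions 2 and 4, a sum of weight $2^r$ has at most $2^r\tau^{3.33d}$ pieces. Since $\gamma(n)\le6d$, we obtain $N_d(n)\le64^d\tau^{3.33d}\le(4\tau)^{3.33d}$. □

**Example 2.** *The tests of Benabbou and Perny [2017] use perfect binary trees of even depth with alternating decision and chance nodes. Such a tree has two branches, each with two parts of $n/4$ leaves. The proof of Proposition 4 then loses a factor $8^d$ each time the size is divided by $4$, which gives $\kappa_U(T)\le n^{3d/2}$.*

## 3 Lower Bounds in Decision Trees

One-parameter problems and one-stage trees both suggest that $N_d(n)=O(n^d)$. We now disprove this, starting in the plane. The construction repeatedly folds the parameter space, as in lower bounds for deep networks [Montúfar *et al.*, 2014]. A tree, however, cannot reuse a computed value without paying for a new copy of it. The following definition keeps track of this cost.

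**Definition 3.** Programs *are expressions for functions $\mathbb R^2\to\mathbb R$, built by three rules.*

1. *An affine function is a program of cost $1$.*
2. *The sum of programs of costs $c$ and $c'$ is a program of cost $c+c'$.*
3. *Let $\varphi:\mathbb R\to\mathbb R$, possibly discontinuous, be affine on each of the $r$ open intervals delimited by $r-1$ breakpoints. If $y$ is a program of cost $c$, then $\varphi\circ y$ is a program of cost $rc$.*

*A point is* regular *for a program if none of the functions $\varphi$ in it is evaluated at a breakpoint there.*

Regular points form an open set, and a program is affine near each of them. Given programs $y_1,\dots,y_p$, we call $z$ a *$\{k,l\}$-crossing* if:

- $z$ is regular for all $p$ programs;
- $y_h(z)=0$ exactly when $h\in\{k,l\}$;
- the gradients of $y_k$ and $y_l$ at $z$ are independent.

Programs need not be convex, but their crossings can be converted into pieces.

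**Proposition 6.** *If two programs of cost $c$ have $M$ crossings, then $N_2(2c)\ge M$.*

*Proof.* We first prove the following claim. Let $y$ be a program of cost $c$ and $Z$ a finite set of regular points. Then there is a formula with $c$ leaves, carrying a second affine labelling with policy sums $b_\pi$, such that every $z\in Z$ has a unique optimal policy $\pi(z)$, and $b_{\pi(z)}=y$ near $z$. Optimality always refers to the first labelling.

For rule 1, take one leaf with labels $0$ and $y$. For rule 2, join the two formulas by $+$.

For rule 3, let $t_1<\dots<t_{r-1}$ be the breakpoints, and let $\varphi_j$ be the affine function that agrees with $\varphi$ on the $j$th interval. Put $\lambda_j(t)=\sum_{i<j}(t-t_i)$. On the $j$th interval, $\lambda_j$ is strictly larger than every other $\lambda_i$. Take the maximum of $r$ copies of the formula for $y$, and relabel copy $j$ so that its policy $\pi$ has the two values
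$$a_\pi+\varepsilon\,\lambda_j\circ b_\pi\qquad\text{and}\qquad\varphi_j\circ b_\pi .$$
No extra leaf is needed. Linear combinations are formed leaf by leaf. A constant is added to all policies by pushing it down to both children of a $\max$ node and to one child of a $+$ node.

There are finitely many policies and points of $Z$. Hence, for small $\varepsilon>0$, the unique optimal policy at each $z\in Z$ is $\pi(z)$ in the copy $j$ whose interval contains $y(z)$. Its second value equals $\varphi\circ y$ near $z$. This proves the claim.

Apply the claim to both programs, with $Z$ the set of $M$ crossings, and add the two formulas. Each $z\in Z$ has a unique optimal policy $(\pi(z),\pi'(z))$. It remains optimal near $z$, so its value is a piece, and no other policy has this value function. The policy in turn determines $z$, as the only common zero of the affine functions $b_{\pi(z)}$ and $b'_{\pi'(z)}$. The $M$ pieces are therefore distinct. □

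The gain over $n^2$ comes from the next proposition.

**Proposition 7.** *Let $p\ge2$ and $q\ge1$ be integers, and put $J=(-1,2q+1)$ and $M=(2q+1)^2+6q^2$. There are constants $\delta_k$ and piecewise affine functions $\varphi_{k,i}$, for $1\le k,i\le p$, with the following properties. Each $\varphi_{k,i}$ has $2q+2$ breakpoints, all in $J$, and vanishes outside $J$. For all $i<j$, the $p$ programs*
$$g^{ij}_k(s,t)=\varphi_{k,i}(s)+\varphi_{k,j}(t)-\delta_k,\qquad k=1,\dots,p,$$
*have at least $M$ $\{k,l\}$-crossings in $J^2$ for every $k<l$.*

*Proof.* For $0<\theta<1$, define the tent function
$$\Lambda_\theta(s)=\min\Big(\frac s\theta,\frac{1-s}{1-\theta}\Big),\qquad0\le s\le1,$$
and let $W_\theta$ be its odd, $2$-periodic extension. The breakpoints of $W_\theta$ are $\pm\theta+2\mathbb Z$, so it is affine near every integer. For
$$\theta=\theta_{k,i}=\frac{k+i}{2p+1},$$
let $\varphi_{k,i}$ equal $W_\theta$ on $[-\theta,2q+\theta]$ and $0$ elsewhere. It has the required breakpoints.

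Fix $i<j$ and $k<l$, and first take all $\delta_h=0$. Call a unit square $[e,e+1]\times[e',e'+1]$ with integer corners *odd* if $e+e'$ is odd. On such a square, up to a sign and reflections that do not depend on $k$, the function $W_{\theta_{k,i}}(s)+W_{\theta_{k,j}}(t)$ becomes
$$\Lambda_{\theta_{k,i}}(s)-\Lambda_{\theta_{k,j}}(t),\qquad(s,t)\in[0,1]^2 .$$
This function is affine and nonconstant on each of the four rectangles meeting at $z_k=(\theta_{k,i},\theta_{k,j})$. Its zero set is the *star* of four segments joining $z_k$ to the corners of the square. Likewise, index $l$ gives a star with centre $z_l\ne z_k$.

Both centres lie on the line $t-s=(j-i)/(2p+1)$. This line contains no corner and leaves three corners strictly on one side. We obtain two kinds of common zeros with independent gradients.

- *Corners.* At a corner, the segments of the two stars are not collinear. Every integer point is a corner of an odd square, and both functions are affine near it. This gives $(2q+1)^2$ zeros in $[0,2q]^2$.
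- *Interior points.* Let $v,v'$ be two of the three corners lying on the same side of the line. They are extreme points of the convex hull of $z_k,z_l,v,v'$, and $z_kz_l$ is an edge of this hull. The hull is therefore a quadrilateral. Its diagonals belong one to each star and cross transversally at an interior point. The three choices of $\{v,v'\}$ give distinct points, since the segments of a star meet only at its centre. There are $2q^2$ odd squares in $[0,2q]^2$, which gives $6q^2$ further zeros.

Now perturb $\delta=(\delta_1,\dots,\delta_p)$. For small $\delta$, each of these $M$ zeros persists, and its position is an invertible affine function of $(\delta_k,\delta_l)$. It is therefore regular for all $p$ programs unless $\delta$ lies in one of finitely many hyperplanes. For $h\notin\{k,l\}$, its position does not depend on $\delta_h$, so requiring $g^{ij}_h\ne0$ there excludes only finitely many more hyperplanes. Any sufficiently small $\delta$ avoiding all these hyperplanes, for all $i,j,k,l$, has the required properties. □

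**Example 3.** *For $p=2$, the centres are $(\frac25,\frac35)$ and $(\frac35,\frac45)$. The stars cross at $(\frac37,\frac47)$, $(\frac12,\frac23)$ and $(\frac58,\frac34)$. Each $2\times2$ period thus contains $4+2\cdot3=10$ crossings. By comparison, Bézout's bound for two curves of bidegree $(2,2)$ is $8$, and $8$ crossings per period would not give an exponent above $2$ in the next proof.*

We can now prove the second main result.

**Proposition 8.** *For every fixed $d\ge2$, we have $N_d(n)=\Omega\big(n^{d+0.019\lfloor d/2\rfloor}\big)$.*

*Proof.* Keep the notation of Proposition 7, and put $C=p(2q+3)$ and $D=\binom p2M$. We construct, by induction on $\nu$, programs $y_1,\dots,y_p$ of cost $C^\nu$ with at least $D^\nu$ $\{k,l\}$-crossings for every pair $k<l$. For $\nu=0$, take equations of $p$ lines in general position.

Given the programs at level $\nu$, define
$$y'_k=\sum_{i=1}^p\varphi_{k,i}(Ry_i)-\delta_k ,$$
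where $R$ is a large constant. The scaling and the additive constant can be absorbed into the functions $\varphi$, so $y'_k$ has cost $C^{\nu+1}$.

Select $D^\nu$ $\{i,j\}$-crossings for each pair $i<j$. These points are all distinct. Give each selected point $z$ an open neighbourhood $V_z$ of regular points on which every $y_h$ is affine, and on which $|y_h|$ is bounded away from zero for $h\notin\{i,j\}$. Take these neighbourhoods pairwise disjoint.

If $R$ is large enough, two properties hold on every $V_z$. First, $Ry_h$ stays outside $J$ for $h\notin\{i,j\}$, so the corresponding terms vanish and meet no breakpoint. Second, the invertible affine map $(Ry_i,Ry_j)$ sends $V_z$ onto a set containing $J^2$. Hence
$$y'_k=g^{ij}_k(Ry_i,Ry_j)\quad\text{on }V_z ,$$
and $V_z$ contains at least $M$ $\{k,l\}$-crossings of the new programs, for every $k<l$. There are $\binom p2D^\nu$ neighbourhoods, which completes the induction.

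Proposition 6 now gives $N_2(2C^\nu)\ge D^\nu$. For $p=50$ and $q=150$, we have $C=15150$ and
$$D=1225\cdot225601>1.204\,C^2>C^{2.019}.$$
Since $N_2$ is nondecreasing, $N_2(n)=\Omega(n^{2.019})$.

Finally, adding formulas in separate variables multiplies their numbers of pieces. Use $\lfloor d/2\rfloor$ planar formulas with $\lfloor n/d\rfloor$ leaves each. If $d$ is odd, add a maximum of $\lfloor n/d\rfloor$ tangents to a parabola in the last variable. □

By Proposition 1, this lower bound holds for $|PO_U(\mathcal L_T)|$ with *every* $U$ of dimension $d$. In particular, $\Omega(n^{2.019})$ possibly optimal lotteries can occur with three spline weights and four distinct outcomes. Geometrically, replacing each label by its coefficient vector gives three-dimensional polytopes built from $n$ points with $\Omega(n^{2.019})$ vertices. A Minkowski sum of $n$ segments has only $O(n^2)$.

## 4 Implementation

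Assume that the probabilities and the coefficients of the functions $u\mapsto u(x)$ are rational, and that $U\subseteq\mathbb R^d$ is a polytope given by rational inequalities. We first make $T$ binary, using conditional probabilities at chance nodes.

Algorithm 1 differs from the backward induction of Benabbou and Perny [2017] in two respects. It prunes after every binary combination, as in incremental pruning [Cassandra *et al.*, 1997]. It also removes weakly dominated lotteries, one at a time.

**Algorithm 1: Minimum cover.** Visit the nodes $v$ from the leaves to the root.

1. If $v$ is a leaf, let $L_v$ contain its lottery.
2. If $v$ is a decision node with children $v_1,v_2$, let $L_v=L_{v_1}\cup L_{v_2}$.
3. If $v$ is a chance node with probabilities $\rho,1-\rho$, let $L_v=\{\rho\ell_1+(1-\rho)\ell_2:\ell_1\in L_{v_1},\ \ell_2\in L_{v_2}\}$.
4. For each $\ell\in L_v$ in turn, remove $\ell$ if $|L_v|>1$ and
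$$\min_{u\in U}\ \max_{\ell'\in L_v\setminus\{\ell\}}\{f(\ell',u)-f(\ell,u)\}\ge0 .$$

Return the set stored at the root.

**Proposition 9.** *For fixed $d$, Algorithm 1 returns a minimum cover in polynomial time. One can also compute in polynomial time trees $T_1,\dots,T_r$, each obtained from $T$ by deleting actions, whose policies together are exactly the possibly optimal policies. In particular,*
$$PO_U(\mathcal L_T)=\mathcal L_{T_1}\cup\dots\cup\mathcal L_{T_r}.$$

*Proof.* By induction, steps 1–3 produce a cover of the subtree at $v$, and step 4 preserves this property. A lottery that survives its test is strictly better than all the others in $L_v$ at some $u\in U$, and it remains so after later removals. Thus the final $L_v$ is inclusion-minimal. By Propositions 1 and 4, it is a minimum cover of size at most $n^{3.33d}$.

Hence polynomially many candidates are generated. Each is the lottery of a policy and has polynomial encoding length. Each test is a linear program, so the running time is polynomial.

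For $u\in U$, obtain $T_u$ by deleting the actions that backward induction finds suboptimal for $u$. Since chance edges have positive probabilities, the policies of $T_u$ are exactly the policies optimal for $u$. For each $\ell$ in the returned cover $L$, let
$$R_\ell=\{u\in U:f(\ell,u)\ge f(\ell',u)\text{ for all }\ell'\in L\}.$$
Output $T_u$ for every vertex $u$ of every $R_\ell$. For fixed $d$, these vertices can be enumerated in polynomial time.

Every policy of an output tree is possibly optimal. Conversely, suppose that a policy with lottery $\ell_0$ is optimal for $u$, and choose $\ell$ with $u\in R_\ell$. The affine function $f(\ell,\cdot)-f(\ell_0,\cdot)$ is nonnegative on $R_\ell$ and vanishes at $u$. It therefore vanishes at a vertex of $R_\ell$, and the policy belongs to the corresponding tree. □

Thus, for fixed $d$, one can decide in polynomial time whether an action is used by some possibly optimal policy, even when ties make such policies exponentially numerous.

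## 5 Conclusion

We have shown that a fixed number of linear utility parameters removes the exponential explosion in decision trees: minimum covers have polynomial size, and all possibly optimal policies can be described in polynomial time. We have also shown that, with two or more parameters, multistage trees can require polynomially more lotteries than one-stage trees of the same size. These are worst-case results with large exponents, and they do not contradict the practical advantage of interleaving elicitation and search. The exact exponent remains open for every $d\ge2$. Our bounds place it between $d+0.019\lfloor d/2\rfloor$ and $3.33d$.

## References

[Benabbou and Perny, 2017] N. Benabbou and P. Perny. Adaptive elicitation of preferences under uncertainty in sequential decision making problems. In *IJCAI*, 2017.

[Brent, 1974] R. P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 21(2):201–206, 1974.

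[Cassandra *et al.*, 1997] A. Cassandra, M. L. Littman, and N. L. Zhang. Incremental pruning: A simple, fast, exact method for partially observable Markov decision processes. In *UAI*, 1997.

[Eppstein, 2018] D. Eppstein. The parametric closure problem. *ACM Transactions on Algorithms*, 14(1), 2018. arXiv:1504.04073.

[Hrubeš and Yehudayoff, 2023] P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. *Israel Journal of Mathematics*, 256(1):311–343, 2023.

[Matoušek, 2002] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[Michini and Wang, 2026] C. Michini and Y. Wang. Polyhedral structures for parametric linear programs. arXiv:2612.23316, 2026.

[Montúfar *et al.*, 2014] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. In *NIPS*, 2014.

[Montúfar *et al.*, 2022] G. Montúfar, Y. Ren, and L. Zhang. Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums. *SIAM Journal on Applied Algebra and Geometry*, 6(4), 2022.

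[Roijers *et al.*, 2013] D. M. Roijers, P. Vamplew, S. Whiteson, and R. Dazeley. A survey of multi-objective sequential decision-making. *Journal of Artificial Intelligence Research*, 48:67–113, 2013.

[Weibel, 2012] C. Weibel. Maximal f-vectors of Minkowski sums of large numbers of polytopes. *Discrete & Computational Geometry*, 47(3):519–537, 2012.
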